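# Constant Degree Suffices for Bandwidth-Optimal AllReduce in Large Clusters with Slowdown ℓ < 2

Claude

*Autonomous unpublished manuscript*

## Abstract

A network failure can leave a GPU with only $1/\ell$ of its bandwidth. Chen et al. showed that for $\ell\le2$ AllReduce can hide such a straggler almost entirely, using a schedule in which it talks to every healthy GPU. We ask how many connections per GPU are needed if they must be opened before the failures are known. We work in the bandwidth model, where flows may share a NIC and coordinates are not coded together. The degree $d\ge3$ and the slowdown bound $\ell$ are fixed, and the cluster is sufficiently large. We prove that some fixed graph of degree $d$ is exactly as fast as the complete graph, for every placement of a small constant fraction of stragglers, if and only if $\ell<2-2/d$. For $\ell<2$, degree $2/(2-\ell)+O(1)$ suffices for any number of stragglers. For $\ell\ge2$, the best graph loses a factor $1+(\kappa(\ell)+o(1))/d$ as $d$ grows, and we determine $\kappa$. The schedules use trees of logarithmic depth.

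## 1 Introduction

When a NIC fails, a communication library can move its traffic to the other NICs of the server [2]. Training continues, but the server's GPUs become *stragglers* whose bandwidth is lower by a factor $\ell$. Chen et al. [1] showed that this need not slow AllReduce much. With $p$ GPUs, vectors of $n$ elements and a fixed number of stragglers, their algorithm OptCC takes time approaching $\max\{2,\ell\}\,n$. The fault-free time is $2(p-1)n/p$.

OptCC has each straggler exchange data with every healthy GPU. Any GPU may be the next straggler, so preparing these connections in advance means connecting all pairs. *We ask how sparse the connection graph can be if it is chosen before the failures and must lose nothing afterwards.*

The key observation is that failures can surround a GPU. In a reduction tree, a straggler pays one vector for its parent and one for each child. A GPU whose neighbors are all stragglers must be a child of one of them. With $d$ connections per GPU, about $(d-1)j$ failures surround $j$ GPUs. The average straggler then carries $d/(d-1)$ vectors, which fits into time $2n$ only if $\ell\le2-2/d$. Most of our work is in the converse: on an expander without short cycles, a slightly stronger counting condition lets us prescribe the load of every GPU exactly.

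We make three contributions, all for large $p$ in the model of Section 3.

1. **Lower bounds for every connection graph of bounded degree.** They quantify the cost of a fixed number, a logarithmic number and an arbitrary number of stragglers (Section 3).
2. **A tree-packing theorem.** On an expander of large girth, every load vector that satisfies a Hall-type condition with slack is realized by spanning trees of diameter $O(\log p)$ (Theorem 4).
3. **Matching constructions.** One graph, chosen in advance, handles all failure patterns of a given class, with the guarantees in Table 1 (Theorems 5–7).

**Table 1.** The best graph of degree $d$ against slowdowns of at most $\ell$, as $p\to\infty$. Loss is measured against the optimum on the complete graph under the same failures.

| Stragglers | Range | Result | Theorems |
|---|---|---|---|
| At most $m$, fixed | $d\ge4$ | Worst-case time tends to $\max\{2,(1+\theta)\ell\}\,n$ | 1, 5 |
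| A small constant fraction | $d\ge3$ | No loss if and only if $\ell<2-2/d$ | 2, 6 |
| Any number | $d$ large | No loss if $\ell\le2-2/(d-9)$; loss if $\ell\ge2-2/d$ | 2, 7 |
| Any number | $\ell\ge2$, $d\to\infty$ | Loss factor $1+(\kappa(\ell)+o(1))/d$ | 1, 3, 7 |

Here and throughout,
$$
j=\Big\lfloor\frac{m-1}{d-1}\Big\rfloor,\qquad \theta=\frac{j}{(d-1)j+1},\qquad \kappa(\ell)=\frac{(\ell-1)\ln(\ell-1)}{\ell-2},\qquad \kappa(2)=1 .
$$

## 2 Background and Motivation

**Connections are prepared in advance.** RDMA traffic needs established queue pairs and registered buffers. R2CC [2] opens its backup connections at initialization, and only along existing neighbor edges, so that this state does not grow with the cluster. Chen et al. [1] report that synchronization between healthy GPUs and the straggler makes the measured overhead of OptCC rise with $p$. Both observations favor a small, fixed set of peers.

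**Scheduling on a known network.** ForestColl [3], DualColl [4] and Yang [5] obtain optimal or near-optimal collectives by packing trees in a given network. Zhao et al. [6] design bounded-degree topologies for known link bandwidths. We also pack trees, but the graph is chosen first and an adversary then chooses the node bandwidths.

**Sparse graphs that imitate complete ones.** The closest work we know concerns peer-to-peer broadcast. Liu et al. [7] choose bounded-degree overlays with the capacities in hand. Zhao, Lin and Wu [8] approach the streaming rate of the complete graph with $\Omega(\log p)$ random neighbors per peer. Expanders also replace complete graphs in fault-tolerant networks [9] and in flexible manufacturing [10], and we borrow this idea. The limit $d-1$ on the vertex expansion of small sets is classical [11]. What we add is the passage from expansion to exact AllReduce optimality, and the resulting thresholds.

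**Problem settings.** We study three classes of failures:

- **A fixed number of stragglers,** as in the asymptotic analysis of [1].
- **A small fraction of stragglers,** as arises when the failure rate per server stays constant.
- **Any number of stragglers,** with only the slowdown bounded.

## 3 Theoretical Lower Bounds

Proofs for this section are in Appendix B.

**Problem setting.** Each GPU in a set $V$ of size $p$ holds an $n$-element vector, and all need the sum. GPU $v$ has slowdown $\ell_v\ge1$ and bandwidth $b_v=1/\ell_v$. It can send at total rate $b_v$ and simultaneously receive at total rate $b_v$, divided freely among its flows. As in [1], a schedule consists of transfers that each carry one element of one coordinate, and latency is not charged. For a vector $x$ we write $x(B)=\sum_{v\in B}x_v$.

An *overlay* is a connected graph $G$ on $V$, and transfers must follow its edges. The schedule may depend on the profile $b$, but the overlay may not. Let $T_G(b)$ be the infimum, over $n$ and over schedules, of the completion time divided by $n$. Theorem 2 of [1] gives
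$$
T_G(b)\ \ge\ T^*(b):=\max\Big\{\frac{2(p-1)}{b(V)},\ \max_v\ell_v\Big\}. \tag{1}
$$

The complete graph attains (1) by the parameter-server method (compare [12]). If $v$ aggregates a fraction $\pi_v$ of the coordinates, its load is $1+(p-2)\pi_v$. Suitable fractions exist because the numbers $T^*(b)b_v-1$ are nonnegative and sum to at least $p-2$. The sharper single-straggler bound of [1] assumes one flow at a time per NIC, a rule we treat in Section 4.4.

We say that $G$ *absorbs* $b$ if $T_G(b)=T^*(b)$. Let $\mathcal B(\ell,m)$ be the set of profiles with at most $m$ stragglers, whose slowdowns may differ but are at most $\ell$. Unless stated otherwise, $d$ and $\ell>1$ are fixed and $p\to\infty$.

**A fixed number of stragglers.**

**Theorem 1.** *Let $G$ have maximum degree at most $d$, where $d\ge2$, and let $1\le m<p/2$. Some $b\in\mathcal B(\ell,m)$ satisfies*
$$T_G(b)\ge\max\{2(p-1)/p,\ (1+\theta)\ell\}.$$

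**A growing number of stragglers.** Logarithmically many failures rule out the boundary value $\ell=2-2/d$ as well.

**Theorem 2.** *Let $G$ have maximum degree at most $d$, where $d\ge3$, and let $\ell\ge2-2/d$. Some $b\in\mathcal B(\ell,O(\log p))$ satisfies*
$$T_G(b)\ge\big(1+\Omega(1/\log p)\big)\,T^*(b).$$

**Any number of severe stragglers.**

**Theorem 3.** *Let $G$ have maximum degree at most $d$, and let $\ell>2$. Some $b\in\mathcal B(\ell,p)$ satisfies*
$$
\frac{T_G(b)}{T^*(b)}\ \ge\ 1+\frac{\ell-1}{\ell-2}\Big(1-(\ell-1)^{-1/d}\Big)-o(1).
$$
*The main term is $1+\kappa(\ell)/d-O_\ell(d^{-2})$.*

**Takeaway.** Limiting each GPU to $d$ connections lowers the slowdown that can be hidden from $2$ to at most $2-2/d$. On a ring, $m$ stragglers already force time $(2-1/m)\ell n$, so rescheduling alone gains little.

## 4 Algorithm Design

Suppose that a fraction $\pi_\tau$ of the coordinates is reduced and then broadcast along the spanning tree $\tau$. GPU $v$ then sends and receives $\sum_\tau\pi_\tau\deg_\tau(v)$ vectors. We want to make this *load* proportional to $b_v$.

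From now on $G$ is $d$-regular, with $d\ge3$ and $dp$ even. Write $N(A)$ for the set of vertices with a neighbor in $A$; it may intersect $A$. Let $\lambda d$ be the largest absolute value among the adjacency eigenvalues other than the top one. We call $G$ an *expander* if $\lambda^2\le9/10$.

Divide each edge into *shares* $s_{uv},s_{vu}\ge0$ with $s_{uv}+s_{vu}=1$. The share $s_{uv}$ limits how often $u$ may take $v$ as its parent. The number of children that a set $B$ is then forced to accept is
$$
\psi_s(B)=\sum_{u\in V}\Big(1-\sum_{v\in N(u)\setminus B}s_{uv}\Big)_+ .
$$
We write $\psi$ when all shares are $1/2$, and put $\mu(B)=\min\{|B|,p-|B|\}$.

**Theorem 4 (Shallow trees with prescribed loads).** *For all $d\ge3$ and $\eta>0$ there are $g_0$ and $K$ with the following property. Let $G$ be a $d$-regular expander of girth at least $g_0$. Let $c\in\mathbb R^V$ satisfy $c(V)=2p$ and, for some shares $s$,*
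$$
c(B)\ \ge\ |B|+\psi_s(B)+\eta\,\mu(B)\qquad\text{for all }B\subseteq V. \tag{2}
$$
*Then some distribution on at most $p$ spanning trees, each of diameter at most $K\log p$, gives every $v$ expected degree exactly $(1-1/p)c_v$.*

### 4.1 Four-Stage Tree Construction

The following procedure samples a tree whose expected degrees are close to $c$. It uses large constants $q$ and $L$, and $\sigma=1/(2dq)$. Appendix C shows that each stage can be carried out.

**Stage 1: Choose parents.** Find a flow in which each $u$ sends one unit to its neighbors, at most $s_{uv}$ of it to $v$, and each $v$ receives $c_v-1$. Round it randomly so that each vertex picks one incident edge and no edge is picked twice. The probability that $u$ picks $uv$ is the flow from $u$ to $v$. The picked edges form a graph $P$ with one cycle per component.

**Stage 2: Cut into pieces.** Delete a uniformly random edge from each cycle, and root the resulting trees. Choose a uniformly random residue modulo $L$. Delete every edge whose lower endpoint has depth in that residue class. The remaining components are the *pieces*.

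**Stage 3: Lay a backbone.** In a fixed breadth-first tree of $G$, fix $q$ disjoint subtrees with at least $\sigma p$ vertices each. Pick one of them, $Z$, uniformly. Join the pieces that meet $Z$ by a breadth-first search over pieces that uses only edges of $Z$. Let $U$ be the union of these pieces.

**Stage 4: Attach the remaining pieces.** In each round, every piece $Q$ outside $U$ with at least $\sigma|Q|/30$ edges to $U$ selects one of these edges uniformly. All these pieces then join $U$. Repeat until $U=V$.

### 4.2 Schedule Construction

The sampler makes a small error at each vertex. The slack in (2) allows us to run it on perturbed targets, and a mixture of the resulting trees cancels the error exactly (Appendix C).

Given the mixture, split the coordinates of each tree into $k$ segments. Pipeline them up and down the tree, one level per step. In each step, a tree edge carries at most one segment in each direction. Segments that cross the same connection can be packed together, so a GPU sends at most $d$ messages per step.

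### 4.3 Time Analysis

The pipeline has at most $k+2K\log p$ steps. Apart from rounding, which vanishes as $n\to\infty$, its time is at most
$$
\Big(1+\frac{2K\log p}{k}\Big)\,\max_v\frac{(1-1/p)c_v}{b_v}\;n. \tag{3}
$$
For the *proportional loads* $c_v=2p\,b_v/b(V)$, the maximum equals $2(p-1)/b(V)$. Letting $k\to\infty$, we see that $G$ absorbs $b$ whenever Theorem 4 applies to these loads. Appendices D and E verify (2) and prove the following results.

**Theorem 5 (A fixed number of stragglers).** *Let $d\ge4$, $m\ge1$ and $\varepsilon>0$. For all large $p$, some $d$-regular $G$ satisfies*
$$T_G(b)\le\max\{2,(1+\theta)\ell\}+\varepsilon\qquad\text{for all }b\in\mathcal B(\ell,m).$$
*If $(1+\theta)\ell<2$, it absorbs all these profiles.*

**Theorem 6 (A small fraction of stragglers).** *Let $d\ge3$ and $\ell<2-2/d$. There is $\gamma=\gamma(d,\ell)>0$ such that, for all large $p$, some $d$-regular $G$ absorbs every profile in $\mathcal B(\ell,\gamma p)$.*

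**Theorem 7 (Any number of stragglers).**

*(a) Let $\ell<2d/(d+4)$. Every $d$-regular graph with $\lambda^2\le4/d$ and girth at least $g_0(d,\ell)$ absorbs every profile in $\mathcal B(\ell,p)$.*

*(b) There is an absolute constant $d_0$ such that the following holds for $d\ge d_0$ and $\ell\le2-2/(d-9)$. For all large $p$, some $d$-regular $G$ absorbs every profile in $\mathcal B(\ell,p)$.*

*(c) Let $\ell\ge2$, $\varepsilon>0$ and $d\ge d_1(\ell,\varepsilon)$. For all large $p$, some $d$-regular $G$ satisfies*
$$T_G(b)\le\Big(1+\frac{\kappa(\ell)+\varepsilon}{d}\Big)T^*(b)\qquad\text{for all }b\in\mathcal B(\ell,p).$$

Part (a) applies to the explicit non-bipartite Ramanujan graphs of [14]. The other overlays are random regular graphs conditioned on a large constant girth.

### 4.4 Extension to One Flow at a Time

OptCC lets a NIC send one flow and receive one flow at a time, each at the rate of its slower endpoint. Our lower bounds remain valid under this restriction.

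**Corollary 8.** *Let $d\ge3$, $\ell<2-2/d$ and $m\le\gamma p/(d+1)$. With one flow at a time, the overlay of Theorem 6 has time per element at most $2(p-1)/(p-(d+1)m)$ for every $b\in\mathcal B(\ell,m)$.*

*Proof.* Let $b^+$ assign slowdown $\ell$ to all stragglers and all their neighbors, and use the schedule for $b^+$. Each element that $v$ sends or receives occupies its port for time at most $1/b_v^+$. Each pipeline step is a preemptive open-shop problem, whose optimal makespan is the largest port load [15]. Hence (3) holds with $b^+$ in place of $b$. ∎

Together with Theorem 2, this shows that $2-2/d$ is also the threshold for overhead $O(m/p)$ under this rule.

## 5 Evaluation

We ran no simulations. Table 2 evaluates the theorems for the eight-NIC servers considered in [1].

**Table 2.** Connections per GPU for absorbing failures in sufficiently large clusters.

| NICs lost per affected server, at most | $\ell$ | Least degree for a small fraction of servers | Sufficient degree for any number (Theorem 7(a)) |
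|---|---|---|---|
| 1 | 8/7 | 3 | 6 |
| 2 | 4/3 | 4 | 9 |
| 3 | 8/5 | 6 | 17 |
| 4 | 2 | No constant suffices | No constant suffices |

The constants $g_0$, $d_0$ and $1/\gamma$ in our proofs are very large. The table therefore describes limiting behavior and gives no guarantee at present cluster sizes.

## 6 Conclusion

In large clusters, slowdowns of at most $\ell<2$ can be absorbed with about $2/(2-\ell)$ connections per GPU, all opened before any failure. No smaller number works. The least degree is determined exactly for a small fraction of stragglers, and up to an additive constant for any number. We leave open that constant, the case $d=3$ of Theorem 5, and a closed-form schedule with practical constants.

## Appendix A: Summary of Optimality Results

**A fixed number of stragglers.** Theorems 1 and 5 match for $d\ge4$. Since $\theta=0$ exactly when $m<d$, the limit $2n$ of [1] at $\ell=2$ is attainable with degree $d\ge4$ if and only if $d\ge m+1$.

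**A small fraction.** For $1<\ell<2$, the least degree is $\lfloor2/(2-\ell)\rfloor+1$. This follows from Theorems 2 and 6, with Theorem 1 excluding degree two.

**Any number.** For $\ell<2$, Theorems 2 and 7(b) give least degree $2/(2-\ell)+O(1)$, with an absolute constant. For $\ell>2$, Theorems 3 and 7(c) match to first order in $1/d$. For $\ell=2$, the matching lower bound is Theorem 1 with $m=d$.

## Appendix B: Proofs of the Lower Bounds

We use the inter-group traffic lemma of [1, Appendix B.3], and recall its short proof.

**Lemma 9.** *For any partition of $V$ into $r$ groups, at least $2(r-1)n$ transfers cross between groups.*

*Proof.* Fix a coordinate and order its transfers consistently with their dependencies. Consider the first moment at which some group has been reached, through chains of transfers, from all groups. Each of the other $r-1$ groups has sent a crossing transfer by then, and each must receive one afterwards. ∎

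The partitions into singletons and into $\{v\},V\setminus\{v\}$ give (1) for every profile.

**Lemma 10 (Surrounded GPUs).** *Let $A\ne\emptyset$, and give every vertex of $B=N(A)$ slowdown $\ell$. If $A\cup B\ne V$, then*
$$T_G(b)\ge\ell\,(1+|A|/|B|).$$
*Otherwise the same holds with $|A|-2$ in place of $|A|$.*

*Proof.* For $U\ne V$, apply Lemma 9 to the singletons of $U$ and the group $V\setminus U$. At least $2|U|n$ transfers have an endpoint in $U$. For $U=V$ the bound is $2(|U|-1)n$.

An edge that meets $A\cup B$ has an endpoint in $B$. An edge that meets $A\cap B$ has both endpoints in $B$. So if $A\cup B\ne V$, the vertices of $B$ perform at least
$$2n\,(|A\cup B|+|A\cap B|)=2n\,(|A|+|B|)$$
sends and receives. Otherwise this count drops by at most $4n$. In time $t$ they can perform at most $2t|B|/\ell$. ∎

In the next three proofs, the stragglers are the vertices of $N(A)$.

**Proof of Theorem 1.** The first branch and the case $j=0$ follow from (1). Let $j\ge1$, and link two vertices if they share a neighbor. Since $G$ is connected, the link graph has at most two components. It therefore contains a connected set $A$ of $j$ vertices. Build $A$ one linked vertex at a time. Each vertex after the first brings at most $d-1$ new neighbors, so $|N(A)|\le(d-1)j+1\le m$. Since $|A\cup N(A)|\le2m<p$, Lemma 10 gives the bound. ∎

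**Proof of Theorem 2.** It suffices to treat $\ell=2-2/d$. We find $A$ with
$$|A|=O(\log p),\qquad |N(A)|\le(d-1)|A|-1. \tag{4}$$
Lemma 10 then gives $T_G(b)\ge2+2/(d|N(A)|)$, while $T^*(b)\le2+O((\log p)/p)$.

A single vertex of degree at most $d-2$ satisfies (4), so assume that all degrees are at least $d-1$. Form a bipartite graph $H$ on a left and a right copy of $V$, joining $u$ on the left to $v$ on the right when $uv$ is an edge of $G$. Grow a breadth-first tree from a left vertex to depth $2r$, where $r=\lceil\log_2p\rceil+2$. A *defect* is a left vertex of the tree with degree $d-1$ in $H$, or a non-tree edge between tree vertices.

Suppose there is at most one defect. Either the root is that defect, or the root has at least three branches, of which the defect touches at most two. So some branch is untouched. Above depth $2r$ in that branch, right vertices have at least one child and left vertices have at least two. This gives $2^{r-1}>p$ left vertices, a contradiction.

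Let $H'$ consist of two defects and their tree paths to the root. Let $A$ and $B'$ be its left and right vertices. If $i$ of the two defects are edges, then $H'$ has $|A|+|B'|-1+i$ edges, and $A$ meets at most $d|A|-(2-i)$ edges of $H$. Hence
$$|N(A)|\le|B'|+d|A|-(2-i)-(|A|+|B'|-1+i)=(d-1)|A|-1. \qquad ∎$$

**Proof of Theorem 3.** Put $\alpha=1-(\ell-1)^{-1/d}$ and $\beta=(\ell-2)/(\ell-1)$. For a uniformly random set $A$ of size $\lfloor\alpha p\rfloor$, each vertex lies in $N(A)$ with probability at most $1-(1-\alpha)^d+o(1)=\beta+o(1)$. Fix such a set with $|N(A)|\le(\beta+o(1))p$.

Lemma 10 gives $T_G(b)\ge\ell(1+\alpha/\beta)-o(1)$. Also $b(V)\ge(2/\ell-o(1))p$, so $T^*(b)\le\ell+o(1)$. ∎

## Appendix C: Proof of the Tree-Packing Theorem

Let $e(X)$ count the edges inside $X$, and let $e(X,Y)$ count the adjacent ordered pairs in $X\times Y$. An expander satisfies
$$e(U,V\setminus U)\ge d(1-\lambda)\,|U|\,(p-|U|)/p\ge\mu(U)/15,$$
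and so has diameter $O(\log p)$ [11].

**Lemma 11 (Approximate loads).** *Given $d$ and $\eta$, there are $q,L,g_0,K$ such that the following holds on every $d$-regular expander of girth at least $g_0$. Suppose $c(V)=2p$ and $c(B)\ge|B|+\psi_s(B)$ for all $B$. Then the four stages produce a spanning tree $\tau$ of diameter at most $K\log p$, with $|\mathbb E\deg_\tau(v)-c_v|\le\eta/4$ for all $v$.*

*Proof.* Take $q=\lceil8d/\eta\rceil$, let $L$ be a large perfect square, and put $g_0=\max\{L,2q\}$. Note that $p\ge g_0$.

*Stage 1.* Singletons give $c_v\ge1$. Build a network with a left and a right copy of $V$. Its arcs have capacity $1$ from the source to each left $u$, capacity $s_{uv}$ from left $u$ to each right neighbor $v$, and capacity $c_v-1$ from right $v$ to the sink. A cut whose source side contains exactly the right vertices $B$ has capacity at least
$$c(B)-|B|+\sum_u\min\Big\{1,\sum_{v\in N(u)\setminus B}s_{uv}\Big\}=c(B)-|B|+p-\psi_s(B)\ge p.$$
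So some flow $y$ saturates all source and sink arcs.

Since $y_{uv}+y_{vu}\le1$, this flow is a fractional matching of vertices to incident edges that covers every vertex. The bipartite matching polytope is integral, so $y$ is a mixture of integral matchings that cover every vertex. For the resulting random graph $P$,
$$\mathbb E\deg_P(v)=1+\sum_uy_{uv}=c_v.$$
Each component of $P$ has as many edges as vertices. It therefore has exactly one cycle, of length at least $L$.

*Stage 2.* Condition on $P$. Each edge is deleted with probability at most $2/L$, and pieces have diameter less than $2L$. Let $Q(v)$ be the piece containing $v$. A fixed subtree of $P$ with $\sqrt L$ vertices that contains $v$ survives with probability at least $1-2/\sqrt L$. Therefore
$$\mathbb E\big[1/|Q(v)|\big]\le3/\sqrt L. \tag{5}$$

*Stage 3.* From the breadth-first tree, repeatedly detach a minimal rooted subtree with at least $\sigma p$ vertices. Each has at most $1+d\sigma p\le p/q$ vertices, so this can be done $q$ times. A given edge lies in $Z$ with probability at most $1/q$. Since $Z$ has diameter $O(\log p)$, the search joins the pieces that meet it into a tree of pieces of depth $O(\log p)$.

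*Stage 4.* Let $W=V\setminus U$. Since $|U|\ge\sigma p$, we have $e(U,W)\ge\sigma|W|/15$. Pieces that do not join in this round account for at most $\sigma|W|/30$ of these edges. So at least $\sigma|W|/(30d)$ vertices join, and there are $O(\log p)$ rounds. The final tree of pieces has depth $O(\log p)$, which gives the diameter bound.

The pieces and $Z$ determine the round in which each piece joins. Given them, $Q(u)$ selects a particular edge $uv$ with probability at most $30/(\sigma|Q(u)|)$. By (5), applied to both endpoints, an edge is added in this stage with probability at most $360dq/\sqrt L$.

In total, an edge belongs to exactly one of $P$ and $\tau$ with probability at most
$$2/L+1/q+360dq/\sqrt L.$$
This is at most $\eta/(4d)$ for large $L$. Summing over the $d$ edges at $v$ finishes the proof. ∎

**Proof of Theorem 4.** Put $c^*=(1-1/p)c$. Stage 1 shows that $1\le c_v\le d$, so $|c_v-c_v^*|\le d/p\le\eta/4$. Call a spanning tree *shallow* if its diameter is at most $K\log p$. We claim that for every $w\in\mathbb R^V$, some shallow tree has $\langle w,\deg_\tau-c^*\rangle\le0$.

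Both $\deg_\tau$ and $c^*$ sum to $2(p-1)$, so we may shift $w$ to have median zero. There is then $\xi\in[-1,1]^V$ with $\xi(V)=0$ and $\langle w,\xi\rangle=\|w\|_1$: take the signs of $w$, and use its zero entries to balance the sum.

Since $|\xi(B)|\le\mu(B)$, condition (2) shows that $c-\eta\xi$ satisfies the hypotheses of Lemma 11. The resulting random tree has
$$\mathbb E\langle w,\deg_\tau-c^*\rangle\le(-\eta+\eta/4+\eta/4)\|w\|_1=-\tfrac\eta2\|w\|_1. \tag{6}$$
This proves the claim.

By the separating hyperplane theorem, $c^*$ lies in the convex hull of the degree vectors of shallow trees. These vectors lie in an affine space of dimension $p-1$, so $p$ trees suffice by Carathéodory's theorem. ∎

*Remark.* By (6), a sampled tree satisfies the claim with probability at least $\eta/(2d)$. For rational data, the ellipsoid argument of Carr and Vempala [13] therefore finds the mixture in expected polynomial time.

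## Appendix D: Expansion Estimates

For $B\subseteq V$, write $\beta=|B|/p$ and $\bar\beta=1-\beta$. Part (ii) below adapts Tanner's bound [16].

**Lemma 12 (Spectral bounds).**

*(i) In an expander, $\psi(B)\le|B|-\mu(B)/30$.*

*(ii) If $\lambda^2\le4/d\le1$, then $\psi(B)\le|B|\big/\big(1+(d/4-1)\bar\beta\big)$.*

*Proof.* Let $z_u=|N(u)\setminus B|/d$, so that $\psi(B)=\sum_u(1-dz_u/2)_+$. The mean of $z_u$ is $\bar\beta$. By the eigenvalue bound, the mean of $z_u^2$ is at most $\bar\beta^2+\lambda^2\beta\bar\beta$.

(i) For $z\in\{0,1/d,\dots,1\}$ we have
$$(1-z)-(1-dz/2)_+\ge\tfrac34z(1-z).$$
Only $z=1/d$ needs checking, and there the inequality reads $2d(d-2)\ge3(d-1)$. Summing over $u$ gives $|B|-\psi(B)\ge\frac34(1-\lambda^2)\beta\bar\beta p\ge\mu(B)/30$.

(ii) Put $M=\bar\beta+4\beta/d\ge4/d$. Then $(1-dz/2)_+\le(1-z/M)^2$. The mean of $z_u^2$ is at most $\bar\beta M$, so $\psi(B)/p\le1-\bar\beta/M=4\beta/(dM)$, as claimed. ∎

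**Lemma 13 (Random overlays).** *Fix $d\ge3$, a girth bound $g$, and $\varepsilon\in(0,1)$, $\Lambda>0$. For all large $p$ there is a $d$-regular graph of girth at least $g$ with the following properties.*

- *(P1) $\lambda^2\le\min\{4/d,\ 9/10\}$.*
- *(P2) For some $\alpha_0=\alpha_0(d,\varepsilon)\in(0,1/4]$, every set with $|A|\le\alpha_0p$ has $e(A)\le(1+\varepsilon)|A|$.*
- *(P3) If $d$ exceeds an absolute constant, every set with $|A|=\alpha p\le2000p/d^2$ has $|N(A)|\ge(d-8-2\cdot10^{-5}\alpha d^3)|A|$.*
- *(P4) If $d$ is large in terms of $\varepsilon$ and $\Lambda$, every set with $|A|=xp/d$ and $x\le\Lambda$ has $|N(A)|\ge(1-\varepsilon)(1-\mathrm e^{-x})p$.*

*Proof.* We use the configuration model and standard counting [19]. The graph is simple and has girth at least $g$ with probability bounded away from zero [17]. It therefore suffices to prove each property with probability tending to one.

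By Friedman's theorem [18], for each fixed $\delta>0$ a random $d$-regular graph has $\lambda d\le2\sqrt{d-1}+\delta$ with probability tending to one. This gives (P1).

Fix $A$ of size $a=\alpha p\le p/4$, and reveal the partners of its half-edges one at a time. There are at most $da$ steps. A step is a *collision* if the partner belongs to a vertex of $A$ or to a vertex already reached. Its conditional probability is at most $d(d+1)a/(dp-2da)\le3d\alpha$. If there are $t$ collisions, then $e(A)\le t$ and $|N(A)|\ge da-2t$.

Let $r>1$ and $\omega=3\mathrm ed^2\alpha/r\le1$. The expected number of $a$-sets with at least $ra$ collisions is at most
$$\binom pa\binom{da}{\lceil ra\rceil}(3d\alpha)^{\lceil ra\rceil}\le(\mathrm e/\alpha)^a\omega^{ra}\le(23d^2\omega^{r-1})^a.$$
Suppose that, over a range of sizes, $r$ stays bounded away from $1$ and $23d^2\omega^{r-1}\le1/2$. Each term is then at most $2^{-a}$ and tends to zero for fixed $a$, so the sum tends to zero. We apply this three times.

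- For (P2), take $r=1+\varepsilon$ and $\alpha_0$ small.
- For (P3), take $r=4+10^{-5}\alpha d^3$. Then $\omega=O(1/d)$ and $d^2\omega^{r-1}=O(1/d)$.
- For (P4) with $x\le x_0:=\varepsilon/(12\mathrm e)$, take $r=\varepsilon d/2$. Then $\omega\le1/2$, and we obtain $|N(A)|\ge(1-\varepsilon)xp$.

It remains to treat $x_0\le x\le\Lambda$. Here
$$\mathbb E|N(A)|=\big(1-(1-x/d)^d+o(1)\big)p\ge(1-\mathrm e^{-x}-o(1))p.$$
The exposure determines $|N(A)|$ within $\Lambda p$ steps. Two outcomes of a step can be coupled by switching two pairs, which changes $|N(A)|$ by at most $4$. By Azuma's inequality, $A$ violates (P4) with probability at most $\mathrm e^{-\zeta p}$, where $\zeta>0$ depends only on $\varepsilon$ and $\Lambda$. For large $d$ there are at most $(\mathrm ed/\Lambda)^{\Lambda p/d}\le\mathrm e^{\zeta p/2}$ such sets. ∎

## Appendix E: Proofs of the Upper Bounds

In each proof we verify (2) with an $\eta>0$ that does not depend on $p$, on $b$ or on the girth. We then take the girth large enough for Theorem 4 and apply (3). Loads are proportional and shares are $1/2$ unless stated otherwise. The sets $\emptyset$ and $V$ satisfy (2) with equality for all the shares we use.

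Given $B$, let $n_0$ and $n_1$ count the vertices with no neighbor and with exactly one neighbor outside $B$. Let $A$ be the set of these $n_0+n_1$ vertices. Then $\psi(B)=n_0+n_1/2$, and
$$\psi(B)\le|A|\le2\psi(B),\qquad |N(A)|\le|A|+|B|. \tag{7}$$
Also $e(A,B)=dn_0+(d-1)n_1\le d|B|$. Hence $|A|\le\frac32|B|$, and
$$(d-1)\psi(B)\le(d-1)n_0+(d-2)n_1=e(A,B)-|A|. \tag{8}$$
We also use the inequality $e(X,Y)\le e(X\cup Y)+e(X\cap Y)$, valid for all sets.

### E.1 Few Stragglers

Proportional loads satisfy $c_v\ge2b_v$.

**Lemma 14.** *Suppose there are at most $m\le p/240$ stragglers and $|B|\ge120m$. Then $c(B)\ge2|B|-\mu(B)/60$. In an expander, $B$ therefore satisfies (2) with $\eta=1/60$.*

*Proof.* If $|B|\le p/2$, use $c(B)\ge2|B|-2m$. Otherwise use $c(B)=2p-c(V\setminus B)$ and $c_v\le2p/(p-m)\le2+1/60$. The last claim follows from Lemma 12(i). ∎

**Proof of Theorem 6.** Put $\delta=2/\ell-d/(d-1)>0$. Take a graph with (P1) and with (P2) for $\varepsilon=\delta/3$, and let $\gamma=\alpha_0/300$. Lemma 14 covers $|B|\ge120\gamma p$.

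For smaller $B$ we have $|A\cup B|\le\alpha_0p$, so $e(A,B)\le(1+\varepsilon)(|A|+|B|)$. By (8),
$$\psi(B)\le\frac{1+3\varepsilon}{d-1}|B|\le\Big(\frac1{d-1}+\frac\delta2\Big)|B|.$$
Since $c(B)-|B|\ge\big(\frac1{d-1}+\delta\big)|B|$, condition (2) holds with $\eta=\min\{\delta/2,1/60\}$. ∎

**Proof of Theorem 5.** First suppose that $\delta:=2/\ell-1-\theta>0$. Take an expander of girth greater than $300dm$. Sets smaller than the girth span forests, so
$$e(X,Y)\le|X|+|Y|-1\qquad\text{whenever }1\le|X\cup Y|\le300dm. \tag{9}$$

*Shares.* We change the shares in one situation: $m=d-1$, and some vertex $u_0$ has $d-1$ straggler neighbors. By the girth bound, $u_0$ is unique and its remaining neighbor $v_0$ has no straggler neighbor. Set $s_{u_0v_0}=1$ and $s_{v_0u_0}=0$. Only the term of $v_0$ in $\psi_s$ can increase, so always $\psi_s\le\psi+1/2$.

*Sets with $|B|\ge120m$.* If $\mu(B)\ge120$, Lemma 14 gives (2) with $\eta=1/120$. Otherwise $W=V\setminus B$ has between $1$ and $119$ vertices, and (9) gives $|N(W)|\ge(d-1)|W|+1$. Thus
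$$p-\psi_s(B)\ge\tfrac12|N(W)|-\tfrac12\ge\tfrac32|W|.$$
So $\psi_s(B)\le|B|-|W|/2$, and the load bound of Lemma 14 gives (2).

*Sets with $1\le|B|<120m$.* By (8) and (9),
$$(d-1)\psi(B)\le(d-1)n_0+(d-2)n_1\le|B|-1. \tag{10}$$
Let $B$ contain $f$ stragglers and $h$ healthy GPUs. Then $c(B)-|B|\ge(\theta+\delta)f+h$. Define the *margin* as $c(B)-|B|-\psi_s(B)$.

Suppose $h=0$. If $j=0$, the shares from each vertex to its healthy neighbors total at least $1$, so $\psi_s(B)=0$. If $j\ge1$, the shares are unchanged, and (10) gives $n_0\le j$ and
$$\frac{\psi(B)}{|B|}\le\frac{n_0+n_1/2}{(d-1)n_0+1+(d-2)n_1}\le\max\Big\{\theta,\frac1{2d-4}\Big\}=\theta.$$
The last step uses $\theta\ge1/d$ and $d\ge4$. In both cases the margin is at least $\delta|B|$.

Suppose $h\ge1$. Since $f\le(d-1)(j+1)$, we have $f/(d-1)\le\theta f+1$. So (10) gives
$$\psi(B)\le\theta f+1+(h-1)/3.$$

- If $h=1$, the term of $v_0$, when present, is zero, because $v_0$ has at least $d-2\ge2$ neighbors outside $B\cup\{u_0\}$. Hence $\psi_s(B)\le\psi(B)$. For $f\ge1$ the margin is at least $\delta f\ge\delta|B|/2$. For $f=0$ it is at least $1$, by (10).
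- If $h\ge2$, then $\psi_s(B)\le\theta f+\frac32+\frac{h-1}3\le\theta f+\frac{11}{12}h$. The margin is at least $\min\{\delta,1/12\}|B|$.

This proves absorption. The stated time bound follows because $T^*(b)\le2+o(1)$.

*The case $(1+\theta)\ell\ge2$.* Choose $\ell'$ slightly below $2/(1+\theta)$, and use the overlay for $\ell'$. The profile $b'_v=\min\{1,(\ell/\ell')b_v\}$ lies in $\mathcal B(\ell',m)$, and $b\ge(\ell'/\ell)b'$. Hence $T_G(b)\le(\ell/\ell')(2+o(1))$. This is at most $(1+\theta)\ell+\varepsilon$ for suitable $\ell'$ and large $p$. ∎

### E.2 Any Number of Stragglers

Suppose $c>0$, $c(V)=2p$ and $\max c\le\ell\min c$. Then $c(B)/c(V)\ge\beta/(\beta+\ell\bar\beta)$, so
$$\frac{c(B)-|B|}{|B|}\ \ge\ \chi(\beta):=\frac{2}{\ell-(\ell-1)\beta}-1=\frac{1-(\ell-1)\bar\beta}{1+(\ell-1)\bar\beta}. \tag{11}$$

**Lemma 15.** *Let $c$ be as above, and let $\lambda^2\le4/d$. Suppose $\beta_1\in[0,1)$ satisfies $(\ell-1)(1-\beta_1)<1$ and*
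$$t':=\frac{2(\ell-1)}{1-(\ell-1)(1-\beta_1)}\ <\ t:=\frac d4-1.$$
*Then every $B$ with $\beta\ge\beta_1$ satisfies (2) with $\eta=(t-t')/(2(1+t)^2)$.*

*Proof.* For such $\beta$ we have $\chi(\beta)\ge1/(1+t'\bar\beta)$. Lemma 12(ii) gives $\psi(B)/|B|\le1/(1+t\bar\beta)$. These bounds differ by at least $(t-t')\bar\beta/(1+t)^2$, and $\bar\beta|B|\ge\mu(B)/2$. ∎

**Proof of Theorem 7(a).** Since $1<\ell<2d/(d+4)$, we have $d\ge5$, so $G$ is an expander. Apply Lemma 15 with $\beta_1=0$. The condition $t'<t$ is exactly $\ell<2d/(d+4)$. ∎

**Proof of Theorem 7(b).** We may assume $\ell=2-2/(d-9)$. Take a graph with (P1) and (P3). For large $d$, Lemma 15 covers $\beta\ge4/5$.

Let $\beta\le4/5$. By convexity of $\chi$, for large $d$,
$$\chi(\beta)\ge\frac2\ell-1+\frac{2(\ell-1)}{\ell^2}\beta\ge\frac1{d-10}+0.4\beta.$$
So it suffices to prove
$$\frac{\psi(B)}{|B|}\le\frac1{d-9}+0.4\beta. \tag{12}$$
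Lemma 12(ii) gives $\psi(B)\le20|B|/d$, which proves (12) when $\beta\ge50/d$.

If $\beta<50/d$, then (7) gives $\alpha:=|A|/p\le40\beta/d\le2000/d^2$. Put $y=2\cdot10^{-5}\alpha d^3\le0.04d$. By (7) and (P3), $|B|\ge(d-9-y)|A|$. Therefore
$$\frac{\psi(B)}{|B|}\le\frac1{d-9-y}\le\frac1{d-9}+\frac{4y}{d^2}\le\frac1{d-9}+0.0032\beta,$$
which proves (12). ∎

**Proof of Theorem 7(c).** Put $\delta=(\kappa(\ell)+\varepsilon)/d$, which is less than $1$ for large $d$.

*Loads.* Use $c_v=\max\{1+\delta,\nu b_v\}$, with $\nu$ chosen so that $c(V)=2p$. Let $\nu_0=(1+\delta)\frac p{p-1}T^*(b)$. By the definition of $T^*$, we have $\nu_0b_v\ge1+\delta$ for all $v$, and $\nu_0b(V)>2p$. Hence $\nu\le\nu_0$ and $c_v\le\nu_0b_v$. Once (2) is verified, (3) gives $T_G(b)\le(1+\delta)T^*(b)$. Note that $\max c\le\ell\min c$.

*Constants.* The function $\phi(\beta)=-\ln(1-\beta)/\beta$, with $\phi(0)=1$, is continuous and increasing on $[0,1)$. At $\beta^*=(\ell-2)/(\ell-1)$ it equals $\kappa(\ell)$. Choose $\beta_1>\beta^*$ and $\varepsilon'>0$ such that $\beta_1<1-2\varepsilon'$ and
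$$\frac1{1-2\varepsilon'}\,\phi\Big(\frac{\beta_1}{1-2\varepsilon'}\Big)\le\kappa(\ell)+\frac\varepsilon2 .$$
Take a graph with (P1), and with (P4) for $\varepsilon'$ and $\Lambda=8/(1-\beta_1)$.

*Condition (2).* For large $d$, Lemma 15 covers $\beta\ge\beta_1$. Let $\beta\le\beta_1$, and write $|A|=xp/d$. By (7) and Lemma 12(ii), $x\le\Lambda$. Since $x\le(1+\Lambda)(1-\mathrm e^{-x})$, (7) and (P4) give, for large $d$,
$$\beta\ge(1-\varepsilon')(1-\mathrm e^{-x})-x/d\ge(1-2\varepsilon')(1-\mathrm e^{-x}).$$
Solving for $x$ yields $x\le(\kappa(\ell)+\varepsilon/2)\beta$. Thus
$$\psi(B)\le|A|\le\Big(\delta-\frac{\varepsilon}{2d}\Big)|B|.$$
Since $c(B)-|B|\ge\delta|B|$, condition (2) follows. ∎
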